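# Sharp Bounds on the Number of Reversed Terms in Geometric Programming with Signomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term of a posynomial that is constrained from below is called a *reversed term*.

Duffin and Peterson transformed each signomial program into a reversed geometric program whose number of reversed terms grows with the number of negative terms. We show that one reversed constraint with $r+1$ terms is enough. Here $r$ is the dimension, over the rationals, of the span of the differences between exponent vectors of negative terms in the same constraint, a signomial objective having first been moved into the constraints. The transformation is explicit, and its equilibrium solutions project exactly onto the original Kuhn–Tucker points. For every choice of negative parts with $r\geq1$, there are positive parts for which no exact representation by additional variables and posynomial constraints has fewer reversed terms.

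A second construction, with no bound on its size, represents every semialgebraic subset of the positive orthant in $m$ variables with one reversed constraint of $\max(m,3)$ terms. For signomial constraints with rational exponents in $m$ variables, the number of reversed terms needed in the worst case is exactly $2$ for $m=1$, $3$ for $m=2$, and $m$ for $m\geq3$.

## 1. Introduction

A prototype geometric program has only posynomial constraints of the form $g(t)\leq1$, and it is convex in the logarithms of its variables. Duffin and Peterson (Ref. 1) found that far more can be modeled when *reversed* constraints $g(t)\geq1$ are also admitted. Their principal result (Section 2 of Ref. 1) is that additional variables turn every signomial program into an equivalent reversed geometric program. Their theory of equilibrium solutions reaches signomial and algebraic programs through that result.

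The reversed terms carry all the nonconvexity of the new program. The logarithm of the dual objective is convex in the variables attached to them and concave in the others (Theorem 3.1 of Ref. 1), and they are what numerical methods must approximate (Refs. 2–3). In Ref. 1 their number is unbounded, even for polynomial constraints in one variable. We determine how many are needed in the worst case.

Several earlier reductions have a similar aim. Duffin and Peterson (Ref. 4) reduced each posynomial to two terms, at the cost of more constraints. Tuy (Ref. 5) showed that several reverse convex constraints can be merged into one, but this concerns general convex functions and does not reduce a count of terms. Lundell, Westerlund, and Westerlund (Ref. 6) minimize the number of convexifying substitutions within a prescribed family; see also Lu and Yao (Ref. 7). We know of no earlier sharp bound that applies to all representations by posynomial constraints.

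Section 2 gives the transformation with $r+1$ reversed terms. Section 3 treats algebraic programs. Section 4 proves the lower bounds, and Section 5 settles the worst case for rational exponents. The lower bounds concern exact representation of the feasible set by projection, which is the equivalence used for constraints in Ref. 1. They do not concern approximation.

Some of our devices are borrowed. Positive representations on a simplex go back to Pólya (Ref. 8). Carrying the complement $1-a$ along with $a$ through a monotone polynomial system appears in the work of Etessami and Yannakakis (Ref. 9). Section 3 also uses the big-$M$ device of integer programming. Midpoints were used as an obstruction to mixed-integer convex formulations by Lubin, Vielma, and Zadik (Ref. 10), and generic sections of a lifted set by Scheiderer (Ref. 11). Zilber (Ref. 12) applied Schanuel-type inequalities to irrational powers.

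Apart from Ref. 1 and standard facts about semialgebraic and semianalytic sets (Refs. 13–14), the proofs rely on theorems of Hironaka, Ax, and Wilkie (Refs. 15–17). Each is stated where it is used.

## 2. Signomial Programs Transformed into Programs with One Reversed Constraint

All program variables are positive, and $\mathbb R^m_+$ denotes the open positive orthant. We write $t^a=t_1^{a_1}\cdots t_m^{a_m}$. Logarithms and exponentials of vectors are taken componentwise.

**Definition 2.1.** A *system* is a finite list of prototype constraints $g\leq1$ and reversed constraints $g\geq1$, where each $g$ is a posynomial with real exponents. It *represents* a set $S\subseteq\mathbb R^m_+$ if $S$ is the projection of its solution set onto the first $m$ variables. The least total number of reversed terms in a system representing $S$ is denoted by $\tau(S)$.

An inequality "posynomial $\leq$ monomial" is counted as a prototype constraint.

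As explained in Section 2 of Ref. 1, one additional variable moves a signomial objective into the constraints, with two cases according to the sign of the infimum. Constraints whose terms all have the same sign are redundant or inconsistent. It is therefore enough to study the following program.

**Signomial Program $A$.** Minimize a posynomial $g_0(t)$ over $t\in\mathbb R^m_+$ subject to

$$f_k(t)\leq h_k(t),\qquad k=1,\dots,q,\tag{1}$$

where the $f_k$ and $h_k$ are posynomials with $n$ terms in all.

**Definition 2.2.** The *rank* $r$ of $h_1,\dots,h_q$ is the dimension over $\mathbb Q$ of the span of all differences $a-a'$, where $a$ and $a'$ are exponent vectors of terms in the same $h_k$.

If $r=0$, then $A$ is already a prototype program, so we assume $r\geq1$. The transformation of Ref. 1 replaces (1) by $f_k\leq s_k\leq h_k$. Every term of every $h_k$ that is not a monomial then becomes a reversed term, and there are always at least $r+1$ such terms. For rational exponents, $r\leq m$ however large $n$ and $q$ may be.

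Choose a basis $b_1,\dots,b_r$ of the free abelian group generated by the differences in Definition 2.2, and put $x_j=t^{b_j}$. After dividing each constraint (1) by a monomial, we have

$$h_k(t)=H_k(1,x_1,\dots,x_r),\tag{2}$$

where the $H_k$ are homogeneous polynomials of a common degree $D\geq1$ with positive coefficients.

Introduce a variable $u_0$, and let $u_j$ stand for $u_0x_j$. Form a list $\mu_0,\dots,\mu_L$ of monomials in $u_0,\dots,u_r$ with three properties: $\mu_j=u_j$ for $j\leq r$; each later $\mu_l$ is a product $\mu_{a(l)}\mu_{b(l)}$ of earlier entries; and every monomial of every $H_k(u)$ occurs. Repeated squaring gives such a list with $L=O(nr\log 2D)$. Write $H_k(u)=\sum_lc_{kl}\mu_l$.

**Reversed Program $A'$.** Minimize $g_0(t)$ over $t,u_0,w_0,\dots,w_L$ subject to

$$u_0+u_1+\cdots+u_r\geq1,\tag{3}$$

$$\sum_{i\ne j}u_i\leq w_j\quad(0\leq j\leq r),\qquad w_{a(l)}+\mu_{a(l)}w_{b(l)}\leq w_l\quad(r<l\leq L),\tag{4}$$

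$$u_0^Df_k(t)+\sum_lc_{kl}w_l\leq\sum_lc_{kl},\qquad k=1,\dots,q.\tag{5}$$

Only (3) is reversed. Our first theorem shows that it does the work of all the reversed constraints in Ref. 1.

**Theorem 2.1.** The constraints of $A'$ represent the feasible set of $A$. They consist of one reversed constraint with $r+1$ terms and prototype constraints with $O(nr\log2D)$ terms in all.

**Proof.** List the new variables as $y=(u_0,w_0,\dots,w_L)$. Constraint (3) says that $u_0\geq(1+\sum_jx_j)^{-1}$. Thus (3)–(4) have the form $y_l\geq\psi_l(t,y)$, where $\psi_l$ involves only earlier components of $y$ and is nondecreasing in each of them. For each $t$ they have a least solution $y(t)$, obtained by taking equality throughout.

At $y(t)$ we have $\sum_ju_j=1$. The identity $1-\mu\mu'=(1-\mu)+\mu(1-\mu')$ then gives $w_l=1-\mu_l$ for all $l$, by induction. Let $\Phi_k(t,y)$ be the left side of (5) minus the right side. By (2) and homogeneity,

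$$\Phi_k(t,y(t))=\Big(1+\sum_jx_j\Big)^{-D}\,[f_k(t)-h_k(t)].\tag{6}$$

Since $\Phi_k$ is nondecreasing in $y$, some $(t,y)$ is feasible iff $(t,y(t))$ is feasible. By (6), this happens iff (1) holds. The count of terms follows from the bound on $L$ and from $r<n$. Theorem 2.1 is proved.

By Theorem 3.3 of Ref. 1, the primal equilibrium solutions of a reversed geometric program are exactly its Kuhn–Tucker points. The next theorem shows that our transformation neither loses such points nor creates spurious ones.

**Theorem 2.2.** A vector $t$ is a Kuhn–Tucker point of $A$ iff $(t,y)$ is a primal equilibrium solution of $A'$ for some $y$.

**Proof.** Multiplying a constraint function by a positive smooth function does not change the Kuhn–Tucker points. We may therefore write the constraints of $A'$ as $\psi_l-y_l\leq0$ and $\Phi_k\leq0$, with multipliers $\pi_l$ and $\kappa_k$. By (6), we may write those of $A$ as $\Phi_k(t,y(t))\leq0$. Stationarity of the Lagrangian of $A'$ in $y_l$ reads

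$$\pi_l=\sum_k\kappa_k\frac{\partial\Phi_k}{\partial y_l}+\sum_{j>l}\pi_j\frac{\partial\psi_j}{\partial y_l}.\tag{7}$$

When $y=y(t)$ and (7) holds, the chain rule shows that stationarity in $t$ is equivalent to

$$\nabla g_0(t)+\sum_k\kappa_k\nabla[\Phi_k(t,y(t))]=0.\tag{8}$$

Suppose that $t$ is a Kuhn–Tucker point of $A$ with multipliers $\kappa_k$. Put $y=y(t)$, and define the $\pi_l$ by (7) in descending order. They are nonnegative, and their constraints are active. Hence $(t,y(t))$ is a Kuhn–Tucker point of $A'$.

Conversely, let $(t,y)$ be a Kuhn–Tucker point of $A'$, and let $J=\{l:\pi_l>0\}$. Each $\Phi_k$ and each $\psi_j$ has a strictly positive derivative with respect to every $y_l$ that occurs in it. By (7), the constraints with positive multipliers therefore involve only $t$ and the $y_l$ with $l\in J$. Complementary slackness and induction on $l$ give $y_l=y_l(t)$ for $l\in J$. Thus $(t,y(t))$ is a Kuhn–Tucker point with the same multipliers. This yields (8) and $\kappa_k\Phi_k(t,y(t))=0$, and Theorem 2.2 is proved.

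**Corollary 2.1.** The logarithm of the dual objective of $A'$ is concave once $r+1$ of its variables are held fixed. The value of $g_0$ at each Kuhn–Tucker point of $A$ is a dual equilibrium value of $A'$.

The first assertion is Theorem 3.1 of Ref. 1 applied to $A'$. The second follows from Theorem 2.2 and the equality of corresponding primal and dual equilibrium values (Corollary 4.1 of Ref. 1).

## 3. Algebraic Programs and Semialgebraic Sets

Suppose that the constraints of a program are formed from monomials $t^{b_1},\dots,t^{b_d}$ by arithmetic operations and the extraction of roots. By the Tarski–Seidenberg theorem, the feasible set has the form

$$S=\{t\in\mathbb R^m_+:(t^{b_1},\dots,t^{b_d})\in X\},\tag{9}$$

with $X\subseteq\mathbb R^d_+$ semialgebraic. The appendix of Ref. 1 handles radicals by new variables and new reversed constraints, and it may produce several programs. The next theorem shows that one system suffices, with a number of reversed terms that depends only on $d$.

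**Theorem 3.1.** For every semialgebraic $X\subseteq\mathbb R^d_+$ and all $b_1,\dots,b_d\in\mathbb R^m$, the set (9) is represented by a system whose only reversed constraint has $\max(d,3)$ terms.

Two lemmas precede the proof. We call variables $a,\bar a$ a *pair* when the constraints already imposed force $a+\bar a=1$. For pairs, with repetitions allowed,

$$1-a_1a_2\cdots a_n=\bar a_1+a_1\bar a_2+\cdots+a_1\cdots a_{n-1}\bar a_n.\tag{10}$$

**Lemma 3.1.** Let $F$ be a real polynomial in members of pairs. Let $G$ be zero or a posynomial in any variables. Then $G\leq F$ can be imposed by a prototype constraint. So can $G<F$, with one additional variable.

**Proof.** Applying (10) to the negative terms of $-F$ gives $-F=F'-C$, where $F'$ has nonnegative coefficients and $C\geq0$ is constant. After adding $1$ to both $F'$ and $C$, the inequality becomes the prototype constraint $G+F'\leq C$. For the strict inequality, add a new positive variable to $G$. Lemma 3.1 is proved.

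Fix an integer $k\geq2$.

**Definition 3.1.** A *chart* is a map $(0,1)^k\to\mathbb R^N_+$ with components

$$v^{\gamma_j}[A_j+B_jp_j(v)],\qquad\gamma_j\in\mathbb Z^k,\quad A_j>0,\quad B_j\geq0.\tag{11}$$

Here $p(v)\in(0,1)^n$ for some $n\geq N$, and there must be a list of prototype constraints in $(v,\bar v,p,\bar p)$ whose only solution, given $v$ and $\bar v=1-v$, is $p=p(v)$, $\bar p=1-p(v)$.

**Lemma 3.2.** Let $T\subseteq\mathbb R^N_+$ be semialgebraic of dimension at most $k$. There are finitely many charts that map $(0,1)^k$ into $T$ and whose images of $(0,1/2)^k$ cover $T$.

**Proof.** We may assume that $T$ is nonempty and lies in an irreducible real algebraic set $Z$ of dimension $\ell\leq k$. We use induction on $\ell$. Constant charts settle the case $\ell=0$.

Describe $T$ by sign conditions on finitely many polynomials that do not vanish identically on $Z$, and include the $N$ coordinates among them. Hironaka's theorem (Ref. 15) gives a smooth projective variety $Z'$ over $\mathbb R$, with a birational morphism onto the projective closure of $Z$, that has the following property. At each real point $P$ of $Z'$ there is a regular system of parameters $y_1,\dots,y_\ell$ in which each of our polynomials is a Laurent monomial times a unit.

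The $y_i$ are analytic coordinates near $P$. For small $\delta$, each of the $2^\ell$ orthants $0<\pm y_i<\delta$ is mapped either into $T$ or into its complement. Consider one of the first kind, and change signs so that it is $0<y_i<\delta$. The coordinates of $\mathbb R^N$ are then $y^{\gamma_j}U_j$, with $U_j(P)>0$.

Take an affine neighborhood of $P$ on which the $y_i$ and $U_j$ are regular. Choose generators $e_1,\dots,e_n$ of its coordinate ring that vanish at $P$, with $e_j=U_j-U_j(P)$ for $j\leq N$. The map $(y,e)$ embeds this neighborhood as a smooth subvariety whose tangent space at the origin projects isomorphically onto $y$-space. The subvariety therefore satisfies $n$ polynomial equations

$$e=Q(y,e),\qquad Q(0,0)=0,\qquad(\partial Q/\partial e)(0,0)=0.$$

For small $\eta>0$, put $\delta=\eta^2$, $y_i=\delta v_i$, and $e_j=\eta(2p_j-1)$. The variables $v_i$ with $i>\ell$ are not used. Since $e=O(\delta)$ on the orthant, this defines $p(v)\in(0,1)^n$, and the coordinates take the form (11). The equations become $p=1/2+E(v,p)$, where $E$ has bounded degree and coefficients $O(\eta)$.

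Apply (10) to the negative terms of $E$ and of $-E$. We obtain polynomial vectors $R^\pm(v,\bar v,p,\bar p)$ with nonnegative coefficients, which equal $1/2\pm E$ when $\bar v=1-v$ and $\bar p=1-p$. Their constant terms are $1/2+O(\eta)$, and their other coefficients are $O(\eta)$. Hence, for small $\eta$ and every $v\in(0,1)^k$ with $\bar v=1-v$, the map $(p,\bar p)\mapsto(R^+,R^-)$ is an order-preserving contraction of $[0,1]^{2n}$. Its fixed point is $(p(v),1-p(v))$. Impose componentwise the prototype constraints

$$R^+\leq p,\qquad R^-\leq\bar p,\qquad p+\bar p\leq1.$$

The fixed point satisfies them. Any solution dominates all its iterates, and so it dominates the fixed point. The last constraint then forces it to equal the fixed point. We have thus constructed a chart.

Choose one $\eta$ for all the orthants at $P$. Since $Z'(\mathbb R)$ is compact, finitely many of the neighborhoods $|y_i|<\delta/2$ cover it. Outside a proper algebraic subset $Z_1$ of $Z$, the morphism is an isomorphism and none of the selected $y_i$ has a zero or a pole. The corresponding charts therefore cover $T\setminus Z_1$ by their images of $(0,1/2)^k$. The induction hypothesis applies to the components of $Z_1$, and Lemma 3.2 is proved.

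**Proof of Theorem 3.1.** It is enough to represent a nonempty $X$ and then substitute $x_j=t^{b_j}$. Put $k=\max(d,3)-1$.

*Step 1: Covering $X$ by boxes.* We claim that $X$ is a finite union of sets

$$\{x:\text{for some }(\alpha,\beta)\in T,\ \ \alpha_j\prec x_j\prec\beta_j\text{ for all }j\},$$

where $T\subseteq\mathbb R^{2d}_+$ is semialgebraic of dimension at most $k$, and each $\prec$ is a fixed one of $\leq$ and $<$.

If $d\leq2$, take $T=\{(x,x):x\in X\}$. If $d\geq3$, let $X_l$ be the part of $X$ on which $x_l+1/x_l$ is the largest of the numbers $x_j+1/x_j$, and choose $j\ne l$. A cylindrical decomposition with $x_j$ as last coordinate splits $X_l$ into graphs and bands over cells of dimension at most $d-1$. When the other coordinates are fixed, $x_j$ is bounded away from $0$ and $\infty$ on $X_l$. The bands thus have positive finite ends, which proves the claim.

Apply Lemma 3.2 to each $T$. We get charts numbered $i=1,\dots,I$, where we may assume $I\geq2$. Chart $i$ determines a box $\mathcal B_i(v)\subseteq X$ for each $v\in(0,1)^k$, and the boxes with $v\in(0,1/2)^k$ cover $X$. By (11), the condition $x\in\mathcal B_i(v)$ is a list of inequalities of the forms

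$$v^\gamma(A+Bp_l)/x_j\prec1,\qquad x_jv^{-\gamma}\prec A+Bp_l.$$

We write each of them as $G\prec F$. Thus $G$ is a posynomial, and $F>0$ is a polynomial in $p$.

*Step 2: Placing all the charts in one simplex.* Impose

$$u_0+\cdots+u_k\geq1,\qquad u_0+\cdots+u_k\leq1.\tag{12}$$

The first of these will be the only reversed constraint. The constraints $\sum_{i\ne j}u_i\leq\bar u_j$ and $u_j+\bar u_j\leq1$ make $u_j,\bar u_j$ a pair.

Let $P_1,P_2$ be nonzero polynomials in $u$ with nonnegative coefficients. By Lemma 3.1 we may impose

$$s\leq P_1+P_2,\qquad P_1\leq as,\qquad P_2\leq\bar as,\qquad a+\bar a\leq1.$$

The only solution has $a=P_1/(P_1+P_2)$ and $\bar a=1-a$. After clearing denominators, the same applies to posynomials $P_1,P_2$ with integer exponents.

The vector $y$ with $y_j=u_j/u_0$ ranges over all of $\mathbb R^k_+$. Put

$$m_i=y_1^iy_2^{i^2},\qquad\theta_i=m_i/(m_1+\cdots+m_I).$$

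In the coordinates $\log y$, the conditions $m_i>m_l$ for all $l\ne i$ define an open convex cone. It is nonempty, since it contains $(2i,-1,0,\dots,0)$. Choose $k$ linearly independent integer vectors in it. On a suitable translate of the closed cone that they generate, we have $\theta_i\geq3/4$. This translate is given by inequalities $n_{ij}(y)\leq1$, $j=1,\dots,k$, where the $n_{ij}$ are monomials with positive coefficients and linearly independent integer exponent vectors. Put $v_{ij}=n_{ij}/(1+n_{ij})$ and $v_i=(v_{i1},\dots,v_{ik})$. Then

$$\text{each }v\in(0,1/2)^k\text{ equals }v_i(u)\text{ for some }u\text{ with }\theta_i(u)\geq3/4.\tag{13}$$

Introduce all the $\theta_i$ and $v_{ij}$ as members of pairs, by the device just described. For each $i$, adjoin the constraints of chart $i$ with $v=v_i$ and with its own variables $p,\bar p$. Every $u$ satisfying (12) extends uniquely to a solution of the constraints imposed so far.

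*Step 3: Selecting a box.* Let $\pi=u_0u_1\cdots u_k$. Each $v_{ij}$ and its reciprocal are bounded by a constant times a negative power of $\pi$. By (11), so are the ends of all the boxes $\mathcal B_i(v_i)$ and their reciprocals. Hence there are $K>0$ and a positive integer $M$ such that every $G$ in every list satisfies $G\leq K\pi^{-M}$ whenever $x$ lies in at least one of these boxes.

Put $\varepsilon=\pi^M/(8K)$. Impose $1/2\leq\sum_i\theta_i^2$. For each $i$, introduce a variable $w_i\geq1/2$, and for each inequality $G\prec F$ in list $i$ impose

$$\varepsilon G+w_i+\bar\theta_i^{\,2}/w_i\ \prec\ \varepsilon F+1/2+2\bar\theta_i^{\,2}.\tag{14}$$

Lemma 3.1 turns all of these into prototype constraints. The best choice of $w_i$ is $\max(1/2,\bar\theta_i)$, and with this choice (14) reads

$$G\prec F+(2/\varepsilon)\,[\max(0,\bar\theta_i-1/2)]^2.\tag{15}$$

At any solution of the system, $\max_i\theta_i\geq\sum_i\theta_i^2\geq1/2$. For an index attaining the maximum, (15) says that $x\in\mathcal B_i(v_i)\subseteq X$.

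Conversely, let $x\in X$. By Step 1 and (13), there are $i$ and $u$ with $x\in\mathcal B_i(v_i)$ and $\theta_i\geq3/4$. Then $\sum_l\theta_l^2>1/2$, and (15) holds for list $i$. For $l\ne i$ we have $\bar\theta_l\geq3/4$, so the last term of (15) is at least $1/(8\varepsilon)=K\pi^{-M}\geq G$. Since $F>0$, (15) holds for list $l$ too. Theorem 3.1 is proved.

We claim no bound on the size of this system. Because (12) is an equality written as two inequalities, we also claim no analog of Theorem 2.2 for it.

## 4. Lower Bounds on the Number of Reversed Terms

The *excess* of a system is its number of reversed terms minus its number of reversed constraints. A system with excess at least $\nu\geq1$ has at least $\nu+1$ reversed terms. We bound the excess from below by means of the following case of Theorem 3 of Ref. 16.

**Ax's Theorem.** Let $\lambda_1,\dots,\lambda_n$ be real-analytic functions on a connected analytic manifold, and suppose that no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\mathbb R(\lambda_1,\dots,\lambda_n,e^{\lambda_1},\dots,e^{\lambda_n})$ over $\mathbb R$ is at least $n$ plus the generic rank of the Jacobian of $(\lambda_1,\dots,\lambda_n)$.

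The next lemma shows that a small excess forces $S$ to contain many midpoints. The endpoints need not come from $S$; they may lie elsewhere on a Zariski closure. This is how rational rank, rather than real dimension, enters the bounds.

**Lemma 4.1.** Let $S\subseteq\mathbb R^m_+$ be a finite union of sets represented by systems of excess at most $\rho$. Let $\Sigma\subseteq\log S$ be a connected analytic submanifold of $\mathbb R^m$, let $B:\mathbb R^m\to\mathbb R^d$ be linear, and let $Z$ be the real Zariski closure of $\exp(B\Sigma)$.

Then there are $\zeta^*\in\Sigma$ and a subspace $U\subseteq\mathbb R^d$ of dimension at least $\dim Z-\rho$ with the following property. For each $\eta\in U$ and all small $\sigma>0$, there are $\zeta(\sigma)\in\log S$ and $\xi^\pm(\sigma)\in\mathbb R^d$ such that

$$\exp\xi^\pm(\sigma)\in Z,\qquad B\zeta(\sigma)=[\xi^+(\sigma)+\xi^-(\sigma)]/2,$$

and, as $\sigma\to0$,

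$$\zeta(\sigma)\to\zeta^*,\qquad[\xi^+(\sigma)-\xi^-(\sigma)]/(2\sigma)\to\eta.$$

**Proof.** *Step 1: A manifold of solutions.* Use logarithmic variables $z$ in each system. Consider the solutions that lie over $\Sigma$ and have a prescribed set of active constraints. Over an open set in which $\Sigma$ is closed, they form a semianalytic set, and hence a countable union of connected analytic manifolds (Ref. 14). The projections of all these manifolds cover $\Sigma$. By Sard's theorem, one of them projects submersively to $\Sigma$ at some point. Fix this manifold and its system. Its projection contains a nonempty open subset of $\Sigma$.

Let $L(z)$ be the vector that lists the coordinates of $z$, the logarithm of each term of each constraint, and $\xi=B\zeta$, where $\zeta$ consists of the first $m$ coordinates of $z$. The map $L$ is affine and injective. Let $\Gamma$ be the image of our manifold under $L$.

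Let $V$ be the affine hull of $\Gamma$; it lies in the image of $L$. Let $V_{\mathbb Q}\supseteq V$ be the affine space defined by all equations $\langle c,\lambda\rangle=\text{constant}$, with $c$ an integer vector, that hold on $\Gamma$. Let $Y$ be the Zariski closure of $\exp\Gamma$. It is irreducible, because $\Gamma$ is connected and analytic.

The logarithms of the positive nonsingular points of $Y$ form an analytic manifold $W$ of dimension $\dim Y$. The equations of $V_{\mathbb Q}$ are binomial equations in $\exp\lambda$, so $W\subseteq V_{\mathbb Q}$. Likewise, for each active constraint, the coordinates of $\exp\lambda$ that correspond to its terms add up to $1$ everywhere on $W$.

*Step 2: A generic point.* Consider three affine maps on $W$: the quotient map $\Lambda:V_{\mathbb Q}\to V_{\mathbb Q}/V$, whose zero set is $V$; the projection $w$ onto the logarithms of the terms of the active reversed constraints; and the projection $\xi$.

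The tangent space to $W$ at $\lambda$ is the kernel of a matrix whose entries are polynomials in $\exp\lambda$. Each of the three maps therefore has its maximal rank outside a proper algebraic subset of $Y$. Since $\exp\Gamma$ is Zariski dense in $Y$, we can choose $\lambda^*=L(z^*)\in\Gamma\cap W$ near which all three ranks are maximal and constant. Let $\zeta^*$ be the projection of $z^*$.

The rank of $w$ is at most $\rho$, because each active reversed constraint gives one relation among its own terms. By analytic continuation on $\Sigma$, the set $\exp\xi(\Gamma)$ is Zariski dense in $Z$, so the rank of $\xi$ is $\dim Z$. Let $U$ be the image under $d\xi$ of the kernel of $dw$ on $T_{\lambda^*}W$. Then $\dim U\geq\dim Z-\rho$.

*Step 3: $\Lambda$ is a submersion on $W$ at $\lambda^*$.* Let $s$ be its rank. Near $\lambda^*$, the set $W\cap V$ is a connected analytic manifold $\Gamma'$ of dimension $\dim Y-s$, and it contains an open piece of $\Gamma$.

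Choose $\dim V_{\mathbb Q}$ of the ambient coordinates that form a coordinate system on $V_{\mathbb Q}$. A rational combination of them that is constant on $\Gamma'$ is constant on $\Gamma$, hence on $V_{\mathbb Q}$, and so it is trivial. Their Jacobian on $\Gamma'$ has rank $\dim\Gamma'$. On $\Gamma'$ they have transcendence degree at most $\dim V$, and their exponentials have transcendence degree at most $\dim Y$. Ax's theorem gives

$$\dim V_{\mathbb Q}+(\dim Y-s)\leq\dim V+\dim Y.$$

Thus $s\geq\dim V_{\mathbb Q}-\dim V$, as claimed.

*Step 4: Midpoints.* Given $\eta\in U$, choose a tangent vector at $\lambda^*$ that is annihilated by $dw$ and sent to $\eta$ by $d\xi$. By the constant rank theorem, $W$ has local coordinates in which the fibers of $w$ are parallel affine subspaces. Let $\lambda^\pm(\lambda,\sigma)\in W$ be obtained from $\lambda$ by adding $\pm\sigma$ times the chosen vector in these coordinates. Then $w(\lambda^+)=w(\lambda^-)$.

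The ambient midpoint $M(\lambda,\sigma)=(\lambda^++\lambda^-)/2$ lies in $V_{\mathbb Q}$, and $M(\lambda,0)=\lambda$. By Step 3 and the implicit function theorem, there is a smooth curve $\lambda(\sigma)$ in $W$, starting at $\lambda^*$, with $M(\lambda(\sigma),\sigma)\in V$. This midpoint is therefore $L(z(\sigma))$ for some $z(\sigma)$ tending to $z^*$.

We check that $z(\sigma)$ solves the system for small $\sigma$. Inactive constraints hold by continuity. For an active prototype constraint, the terms at $z(\sigma)$ are the geometric means of two lists of numbers that each add up to $1$, so their sum is at most $1$. For an active reversed constraint the two lists coincide, so the sum is exactly $1$.

The projection $\zeta(\sigma)$ of $z(\sigma)$ and the $\xi$-components of $\lambda^\pm(\lambda(\sigma),\sigma)$ have the required properties. Lemma 4.1 is proved.

We can now show that Theorem 2.1 is optimal for every choice of the $h_k$.

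**Theorem 4.1.** Let $h_1,\dots,h_q$ be any posynomials of rank $r\geq1$, and let

$$S=\{(t,s)\in\mathbb R^{m+q}_+:s_k\leq h_k(t),\ k=1,\dots,q\}.$$

Then $\tau(S)=r+1$.

**Proof.** Theorem 2.1 gives the upper bound. For the lower bound we may assume (2), since multiplying each $s_k$ by a monomial in $t$ does not change $\tau$.

Let $\Sigma$ be the logarithmic image of the set where all $s_k=h_k(t)$, and let $B(\log t,\log s)=(\log x,\log s)$. The $b_j$ are independent over $\mathbb Q$, and distinct real monomials are linearly independent. Hence the functions $x_j=t^{b_j}$ are algebraically independent. It follows that $Z$ is the whole graph $\{(x,s):s_k=H_k(1,x)\text{ for all }k\}$, of dimension $r$.

Suppose that $S$ has a representation of excess less than $r$. Lemma 4.1, with $\eta\ne0$, gives distinct positive points $(x^\pm,s^\pm)$ of $Z$ whose geometric mean comes from a point of $S$. Thus

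$$\sqrt{H_k(1,x^+)H_k(1,x^-)}\leq H_k\big(1,\sqrt{x^+x^-}\big),\qquad k=1,\dots,q.$$

The Cauchy–Schwarz inequality gives the opposite inequality. By its equality case, the terms of $H_k$ at $x^+$ are proportional to those at $x^-$. Therefore $\log x^+-\log x^-$ is orthogonal to every difference of exponent vectors within each $H_k(1,x)$. These differences generate $\mathbb Z^r$, so $x^+=x^-$, and hence $s^+=s^-$. This contradiction proves Theorem 4.1.

For a single signomial constraint, the obstruction is curvature, measured after rationally independent monomials have been made into independent variables.

**Theorem 4.2.** Let $b_1,\dots,b_d\in\mathbb R^m$ be linearly independent over $\mathbb Q$, and let $B$ be the matrix with these rows. Let $F$ be a Laurent polynomial in $d$ variables, and put $\varphi(\xi)=F(\exp\xi)$. Suppose that

(i) $\log S$ coincides with $\{\zeta:\varphi(B\zeta)\leq0\}$ near a point $\zeta^0$ at which $\varphi\circ B$ vanishes and has nonzero gradient;

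(ii) no neighborhood of $\zeta^0$ in the hypersurface $\varphi\circ B=0$ lies in a hyperplane;

(iii) the Hessian of $\varphi$ at $B\zeta^0$, restricted to the orthogonal complement of $\nabla\varphi$, has at least $\nu\geq1$ negative eigenvalues.

Then $\tau(S)\geq\nu+1$.

**Proof.** Let $\Sigma$ be a connected neighborhood of $\zeta^0$ in the hypersurface, so small that (i) and (iii) hold at each of its points. By (ii) and the independence of the $b_j$, no nontrivial rational combination of the functions $\langle b_j,\zeta\rangle$ is constant on $\Sigma$. Let $\ell$ be the real rank of $B$. On $\Sigma$ these functions have transcendence degree at most $\ell$ and Jacobian rank at least $\ell-1$. Ax's theorem gives $\ell+\dim Z\geq d+\ell-1$, so $\dim Z\geq d-1$. Also, $F$ vanishes at the positive points of $Z$.

Apply Lemma 4.1 to a representation of excess $\rho$, and let $\eta\in U$. We have $\varphi(\xi^\pm(\sigma))=0$. Expand both equations about the midpoint $B\zeta(\sigma)$. Their difference gives $\langle\nabla\varphi(B\zeta^*),\eta\rangle=0$ in the limit, and their sum gives

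$$0=2\varphi(B\zeta(\sigma))+\sigma^2\langle\nabla^2\varphi(B\zeta^*)\eta,\eta\rangle+o(\sigma^2).$$

Since $\varphi(B\zeta(\sigma))\leq0$, the Hessian is positive semidefinite on $U$. Now $U$ has dimension at least $d-1-\rho$ and lies in the $(d-1)$-dimensional orthogonal complement of the gradient. Hence $\nu\leq\rho$, and Theorem 4.2 is proved.

Combining this with Section 3 gives the exact cost of a single reversed constraint.

**Corollary 4.1.** Let $g$ be a posynomial with $\inf g<1$. Suppose that its exponent vectors span a space of dimension $d\geq3$ over $\mathbb Q$ and a space of dimension at least $2$ over $\mathbb R$. Then $\tau(\{t:g(t)\geq1\})=d$.

To see this, take for $b_1,\dots,b_d$ a basis of the group generated by the exponent vectors. Theorem 3.1 gives the upper bound. The convex function $g(\exp\zeta)$ takes values on both sides of $1$, so its gradient is nonzero where it equals $1$. Its Hessian is positive semidefinite of rank at least $2$, so the function is not constant on any piece of a hyperplane. Finally, the function $\varphi$ associated with $1-g$ has negative definite Hessian on $\mathbb R^d$. Theorem 4.2 therefore applies with $\nu=d-1$.

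Lemma 4.1 allows finite unions. The lower bounds of this section thus cannot be avoided by splitting a program into finitely many programs: one of them must have at least the stated number of reversed terms.

## 5. The Worst Case for Rational Exponents

For rational exponents the preceding results leave only the smallest dimensions in doubt. The following theorem settles all dimensions.

**Theorem 5.1.** Among the subsets of $\mathbb R^m_+$ defined by finitely many signomial constraints with rational exponents, the largest value of $\tau$ is

$$2\ \text{ if }m=1,\qquad3\ \text{ if }m=2,\qquad m\ \text{ if }m\geq3.$$

For $m\geq2$, the largest value among all semialgebraic subsets of $\mathbb R^m_+$ is the same.

**Proof.** The upper bounds follow from Theorem 2.1 for $m=1$ and from Theorem 3.1 for $m\geq2$. For $m\geq3$, Corollary 4.1 shows that $t_1+\cdots+t_m\geq1$ attains the bound. A system of excess zero is convex in logarithmic variables, so $t+1/t\geq3$ attains the bound for $m=1$.

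For $m=2$, let $S$ be defined by

$$\prod_{j=1}^3(t_1+t_2-j)^2\leq0.$$

Then $\log S$ consists of three disjoint unbounded curves and contains no line segment. Suppose that $\tau(S)\leq2$. Since $\log S$ is not convex, it has a representation whose only reversed constraint is $u_1+u_2\geq1$, with $u_1,u_2$ monomials. Put $\omega=\log(u_1/u_2)$.

For fixed $\omega$, the reversed constraint is linear in the logarithmic variables. The solutions with this value of $\omega$ thus form a convex set, which projects to at most one point of $\log S$. Hence the sets $\Omega_1,\Omega_2,\Omega_3$ of values taken by $\omega$ over the three curves are disjoint.

By Wilkie's theorem (Ref. 17), every subset of $\mathbb R$ definable in the real field with exponentiation is a finite union of points and intervals. An unbounded $\Omega_j$ therefore contains a half-line, so at least one $\Omega_j$ is bounded.

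Over the corresponding curve, $u_1$ and $u_2$ are at least some constant $c>0$, and every prototype term is at most $1$. These bounds on individual terms define a polyhedron in the logarithmic variables. Its projection to the plane of $\log t$ is unbounded, so it has a recession direction with nonzero projection. In that direction no prototype term increases and neither $u_1$ nor $u_2$ decreases. Following it from any solution, we obtain a half-line in $\log S$. This contradiction proves Theorem 5.1.

## 6. Appendix

Three examples show how the count depends on the arithmetic of the exponents.

The constraint $s\leq1+t+t^2$ has three reversed terms in the transformation of Ref. 1. Its rank is $1$. After the $w_l$ are eliminated, Section 2 replaces it by

$$u_0+u_1\geq1,\qquad u_0^2s+u_0+2u_1+u_0^2+2u_0u_1\leq3,$$

where $u_1=u_0t$. The same two-term reversed constraint serves simultaneously for any number of constraints $s_k\leq h_k(t)$ in which the $h_k$ are polynomials in $t$ with positive coefficients.

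The constraint $s\leq1+t+t^{\sqrt2}$ has rank $2$. By Theorem 4.1, it cannot be represented with fewer than three reversed terms, however many variables and prototype constraints are added.

Finally, let $n\geq1$, let $1,\alpha_1,\dots,\alpha_n$ be linearly independent over $\mathbb Q$, and let $S$ be defined by

$$1\leq t\leq2,\qquad1+t\leq s+\varepsilon(t^{\alpha_1}+\cdots+t^{\alpha_n}).$$

For small $\varepsilon>0$, the lower boundary of $\log S$ is strictly convex, since this is true for $\varepsilon=0$ and the interval is compact. In Theorem 4.2 we may take

$$\varphi(\xi)=1+e^{\xi_0}-\varepsilon(e^{\xi_1}+\cdots+e^{\xi_n})-e^{\xi_{n+1}}.$$

Its Hessian is negative definite on the subspace $\xi_0=0$, of dimension $n+1$, so hypothesis (iii) holds with $\nu=n$. Theorems 2.1 and 4.2 give $\tau(S)=n+1$. With irrational exponents, then, even a planar set that is convex in logarithmic variables can require arbitrarily many reversed terms.
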